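# Comparison Exponents of Regular Splittings with Equal Spectral Radii

Claude

*Autonomous unpublished manuscript*

**Summary.** For two regular splittings $A=M_1-N_1=M_2-N_2$, Csordas and Varga introduced the set $S$ of positive integers $j$ with $(A^{-1}N_2)^jA^{-1}\ge (A^{-1}N_1)^jA^{-1}$. For every $n\times n$ matrix $A$ with $A^{-1}>0$, we determine all nonempty sets $S$ that occur when the two iteration matrices have the same spectral radius. They are the Arf semigroups for which $n$ meets an explicit lower bound, so the answer depends on $A$ only through its order. This shows exactly which nonempty sets $S$ force a strict comparison of the spectral radii.

*Subject Classification.* AMS: 65F10, 15B48, 20M14.

## § 1. Introduction

Comparison theorems order the convergence rates of two iterative methods by means of entrywise matrix inequalities. Csordas and Varga [3] gave a sequence of such inequalities, one for each exponent $j$, any one of which yields a weak comparison. When $A^{-1}>0$, they also showed that a strict comparison implies all but finitely many of them. For the boundary case of equal rates, they gave an example in which every inequality fails. The aim of this paper is to find all the other patterns of success and failure in this boundary case, and the least order of matrix that each requires.

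We first recall the known results. The new ones are stated and discussed in § 2, and proved in § 3.

All matrices are real, inequalities between them are entrywise, and $\rho$ denotes the spectral radius. A splitting $A=M-N$ is *regular* if $M^{-1}\ge0$ and $N\ge0$. Given two regular splittings $A=M_1-N_1=M_2-N_2$ with $A^{-1}\ge0$, put

$$X_j:=(A^{-1}N_2)^jA^{-1}-(A^{-1}N_1)^jA^{-1},\qquad S:=\{j\ge1:\ X_j\ge0\}. \tag{1.1}$$

**Theorem A** ([10]). *If $A=M-N$ is regular and $A^{-1}\ge0$, then $\rho(M^{-1}N)=\rho(A^{-1}N)/(1+\rho(A^{-1}N))$.*

**Theorem B** ([3]). *For two regular splittings of $A$ with $A^{-1}\ge0$, the set $S$ is closed under addition, and $S\ne\emptyset$ implies $\rho(M_2^{-1}N_2)\ge\rho(M_1^{-1}N_1)$. If $A^{-1}>0$, then*

$$\rho(M_2^{-1}N_2)>\rho(M_1^{-1}N_1) \tag{1.2}$$

*holds if and only if $X_j>0$ for some $j$, and in that case $X_j>0$ for all large $j$.*

Later work extended comparison theorems to wider classes of splittings and to cones (Miller and Neumann [8], Marek and Szyld [7], and the survey of Woźnicki [11]). Elsner, Frommer, Nabben, Schneider and Szyld [5] derived strict comparisons from non-strict matrix inequalities. To our knowledge, the possible sets $S$ have not been described. The nearest realization theorem is that of Chhabra, Garcia, Zhang and Zhang [2]: every additive semigroup of nonnegative integers containing $0$ is the set of exponents at which some rational matrix has an integral power. The exponents at which a single matrix has a nonnegative power are studied algorithmically by D'Costa [4].

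## § 2. Statements of New Results

We consider the case

$$A^{-1}>0,\qquad \rho(M_1^{-1}N_1)=\rho(M_2^{-1}N_2). \tag{2.1}$$

Call a nonempty set $\Sigma$ of positive integers an *Arf semigroup* if

$$a+c-b\in\Sigma\quad\text{whenever } a,c\in\Sigma,\ \ b\in\Sigma\cup\{0\},\ \ b\le\min(a,c). \tag{2.2}$$

The case $b=0$ is closure under addition. The condition comes from the theory of curve singularities (cf. [1, 6, 9]). We do not require $\Sigma$ to have a finite complement.

Let $d:=\gcd\Sigma$, so that $\Sigma$ contains all large multiples of $d$. The last jump of $\Sigma$ longer than $d$ begins at

$$s:=\max\{j\in\Sigma\cup\{0\}:\ j+d\notin\Sigma\}, \tag{2.3}$$

where $s:=-1$ if $\Sigma=\{d,2d,3d,\dots\}$. Put $\nu(\Sigma):=1$ if $\Sigma$ contains every positive integer, and otherwise

$$\nu(\Sigma):=\begin{cases}s+3,& d\le2,\\ s+4,& d\ge3.\end{cases} \tag{2.4}$$

Our main result is

**Theorem 1.** *Let $A$ be any $n\times n$ matrix with $A^{-1}>0$, and let $\Sigma$ be a nonempty set of positive integers. The following are equivalent:*

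i) *$A$ has two regular splittings with $\rho(M_1^{-1}N_1)=\rho(M_2^{-1}N_2)$ and $S=\Sigma$;*

ii) *$\Sigma$ is an Arf semigroup and $n\ge\nu(\Sigma)$.*

Thus, under (2.1), closure under addition in Theorem B improves to (2.2). The only further restriction is the bound on the order, and no special choice of $A$, such as a discrete Laplacian, imposes any other. For small orders the nonempty sets are as follows.

| $n$ | Sets that first occur in order $n$ |
|---|---|
| 1 | $\{1,2,3,\dots\}$ |
| 2 | $\{2,4,6,\dots\}$ |
| 3 | $\{d,2d,\dots\}$ with $d\ge3$; $\{td,(t+1)d,\dots\}$ with $t\ge2$, $d\le2$ |
| 4 | $\{td,(t+1)d,\dots\}$ with $t\ge2$, $d\ge3$ |
| 5 | $\{2,4,5,6,\dots\}$ |

The order depends on where the last long jump begins, and not on its length. For instance, $\{t\}\cup\{2t,2t+1,\dots\}$ has least order $t+3$ when $t\ge2$. The semigroup generated by $3$ and $4$ never occurs, since it omits $4+4-3$.

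Theorem 1 gives criteria for (1.2) that need no strict matrix inequality. The *index* $\operatorname{ind}R$ of a square matrix $R$ is the size of its largest Jordan block for the eigenvalue $0$, and is $0$ if $R$ is nonsingular. Put

$$\kappa:=\max_{i=1,2}\operatorname{ind}(M_i^{-1}N_i). \tag{2.5}$$

**Corollary 2.** *Let two regular splittings of an $n\times n$ matrix $A$ with $A^{-1}>0$ be given. Each of the following implies* (1.2):

i) *there are $a,b,c\in S$ with $b<a\le c$ and $a+c-b\notin S$;*

ii) *there are $i,j\in S$ with $j\ge\min(n-2,\kappa)$ and $j+\gcd(i,j)\notin S$.*

The restriction on $j$ in ii) is automatic if both iteration matrices are diagonalizable. For $n\ge5$, the number $n-2$ cannot be lowered, as one sees by applying Theorem 1 to $\{n-3\}\cup\{n-1,n,\dots\}$.

As an illustration, take

$$A=\begin{bmatrix}2&-1\\-1&2\end{bmatrix},\qquad N_1=\beta I,\qquad N_2=\begin{bmatrix}0&1\\1&0\end{bmatrix},\qquad 0<\beta<1. \tag{2.6}$$

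Both splittings are regular. Using the common eigenvectors $(1,\pm1)^T$, one finds that the entries of $X_j$ are

$$\tfrac12\left[(1-\beta^j)\pm3^{-j-1}\big((-1)^j-\beta^j\big)\right].$$

Hence every even $j$ lies in $S$, and an odd $j$ does so exactly when $(1-\beta^j)/(1+\beta^j)\ge3^{-j-1}$. For $\beta=0.999$ we get $S=\{2,4,5,6,\dots\}$. With equal spectral radii this set needs order $5$, so (1.2) must hold.

Example (2.6) also answers affirmatively the question in [3, § 2] of whether $S$ can have initial gaps under (1.2). More generally, an elementary argument shows that neither half of (2.1) can be dropped from Theorem 1.

**Proposition 3.** *Let $\Sigma$ be a nonempty set of positive integers, closed under addition.*

i) *If $\Sigma$ has finite complement, then $\Sigma=S$ for two regular splittings, satisfying* (1.2), *of some $A$ with $A^{-1}>0$.*

ii) *In every case, $\Sigma=S$ for two regular splittings, with equal spectral radii, of some $A$ with $A^{-1}\ge0$.*

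## § 3. Proofs

Write

$$B:=A^{-1},\qquad P:=BN_2,\qquad Q:=BN_1,\qquad D_j:=P^j-Q^j,$$

so that $X_j=D_jB$. Then

$$D_jP=X_jN_2\ge0,\qquad D_jQ=X_jN_1\ge0\qquad(j\in S). \tag{3.1}$$

By Theorem A, the spectral radii in (2.1) are equal exactly when $\rho(P)=\rho(Q)$. Since $M_2^{-1}N_2=(I+P)^{-1}P$, and similarly for $Q$, we have $\kappa=\max(\operatorname{ind}P,\operatorname{ind}Q)$.

Suppose that $B>0$, and let $R=BN$ with $N\ge0$, $N\ne0$. Every column of $R$, and of each power $R^j$ with $j\ge1$, is positive or zero (cf. [3, Lemma 6]). Let $J_R\ne\emptyset$ index the positive columns of $R$. Perron's theorem, applied to the principal submatrix on $J_R$, shows that $\rho(R)>0$ is an algebraically simple eigenvalue of $R$. It has a right eigenvector $\mathbf x_R>0$ and a left eigenvector $\mathbf y_R\ge0$ whose support is $J_R$.

We begin with the lower bound. *In Lemmas 4–6 we assume that $B>0$, $S\neq\emptyset$ and $\rho(P)=\rho(Q)=:\rho>0$.*

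**Lemma 4.** *For $j\in S$, the rows of $D_jQ$ indexed by $J_P$ vanish, as do the rows of $D_jP$ indexed by $J_Q$. In particular,*

$$PD_jQ=0\qquad(j\in S). \tag{3.2}$$

*Moreover, $S$ is an Arf semigroup.*

*Proof.* We have $\mathbf y_P^TD_jQ\,\mathbf x_Q=\rho(\rho^j-\rho^j)\mathbf y_P^T\mathbf x_Q=0$. Since $D_jQ\ge0$ and $\mathbf x_Q>0$, the rows of $D_jQ$ in the support of $\mathbf y_P$ vanish. The same argument with $\mathbf y_Q$ and $\mathbf x_P$ applies to $D_jP$. The columns of $P$ outside $J_P$ are zero, which gives (3.2).

Let $a,c\in S$ and $b\in S\cup\{0\}$. Condition (2.2) is trivial if $b=\min(a,c)$, so let $b<\min(a,c)$. Expanding the right side verifies that

$$D_{a+c-b}=D_aQ^{c-b}+P^{a-b}D_c-P^{a-b}D_bQ^{c-b}.$$

The last term vanishes, by (3.2) or because $D_0=0$. Multiplying on the right by $B$ and using (3.1), we obtain $X_{a+c-b}\ge0$. □

Let $k(R):=\operatorname{rank}R^n$ be the number of nonzero eigenvalues of $R$, counted with multiplicity, and put $k:=\max(k(P),k(Q))$. The next lemma holds even when the maxima $\kappa$ and $k$ are attained by different matrices.

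**Lemma 5.** $n\ge\kappa+k$.

*Proof.* Label the matrices $P,Q$ as $R,R'$ so that $\operatorname{ind}R=\kappa$. Clearly $n\ge\kappa+k(R)$, so it remains to prove that $n\ge\kappa+k(R')$. Choose $j\in S$ with $j\ge n$, and set

$$\mathcal V:=\operatorname{range}(R')^j,\qquad \mathcal Z:=\{\mathbf v:\ v_i=0\text{ for all }i\in J_R\},\qquad h:=\dim(\mathcal V\cap\mathcal Z).$$

Then $\mathcal Z\subseteq\ker R$, and $(R')^j$ maps $\mathcal V$ bijectively onto itself. As $\mathcal V\subseteq\operatorname{range}R'$, Lemma 4 gives $D_j\mathcal V\subseteq\mathcal Z$. Hence

$$\mathbf v\in\mathcal V,\ \ R^j\mathbf v=0\quad\Longrightarrow\quad (R')^j\mathbf v\in\mathcal V\cap\mathcal Z. \tag{3.3}$$

The kernel of $R^j$ on $\mathcal V$ therefore has dimension at most $h$, so

$$k(R)\ge k(R')-h. \tag{3.4}$$

If $h=0$ we are done, so let $h>0$.

Suppose that $\mathcal Z\subseteq\mathcal V$, and apply (3.3) to a coordinate vector $\mathbf v\in\mathcal Z$. Then $(R')^j\mathbf v$ is a nonzero column of $(R')^j$, hence positive, and yet it lies in $\mathcal Z$. This is impossible. Thus $\dim\ker R\ge\dim\mathcal Z\ge h+1$.

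It follows that $R$ has at least $h+1$ Jordan blocks for the eigenvalue $0$, one of them of size $\kappa$. Hence $n-k(R)\ge\kappa+h$, and (3.4) completes the proof. □

**Lemma 6.** *Let $d$ and $s$ be the numbers associated with $S$. Then:*

i) $\kappa\ge s+1$;

ii) $k\ge\min(d,3)$;

iii) *if $k=1$ and $s\ge0$, then $\kappa\ge s+2$.*

*Proof.* Let $\Pi_P$ be the projector onto $\operatorname{range}P^n$ along $\ker P^n$, and define $\Pi_Q$ likewise. For $j\in S$, (3.2) reads $P^j(PQ)=(PQ)Q^j$. By Hermite interpolation, a single polynomial $f$ satisfies both $f(P^j)=\Pi_P$ and $f(Q^j)=\Pi_Q$. Therefore

$$Y:=\Pi_PPQ=PQ\,\Pi_Q.$$

The set $\Gamma:=\{i\ge0:\ P^iY=YQ^i\}$ contains $S$ and is closed under addition. If $i$ and $i+g$ lie in $\Gamma$, with $g\ge0$, then $P^i(P^gY-YQ^g)=0$. Since $P$ is injective on the range of $\Pi_P$, it follows that $g\in\Gamma$. So $\Gamma$ is also closed under nonnegative differences, and $d\in\Gamma$.

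We claim that

$$j\in S,\quad j\ge\kappa,\quad g\in\Gamma,\quad1\le g\le j\quad\Longrightarrow\quad j+g\in S. \tag{3.5}$$

Indeed, $P^j=P^j\Pi_P$ and $Q^j=\Pi_QQ^j$, while $j-g\in\Gamma$. Hence

$$P^jQ^g=P^{j-1}YQ^{g-1}=P^{g-1}YQ^{j-1}=P^gQ^j.$$

Consequently $D_{j+g}=D_jQ^g+P^gD_j$, and (3.1) gives $X_{j+g}\ge0$.

i) This is trivial for $s=-1$. If $s=0$ and $\kappa=0$, then $P$ and $Q$ are nonsingular and $Y=PQ$. From $d\in\Gamma$ we get $D_d=0$, contrary to $d\notin S$. If $s>0$ and $\kappa\le s$, then (3.5) with $j=s$ and $g=d$ contradicts (2.3).

ii) If $k=1$, then $PY=\rho Y=YQ$. Thus $1\in\Gamma$, and (3.5) gives $d=1$.

If $k=2$, the nonzero eigenvalues of $P$ and of $Q$ are real and simple, because $\rho$ is. Multiply $Y$ on the left by the spectral projector of $P$ for a nonzero eigenvalue $\lambda$, and on the right by that of $Q$ for a nonzero eigenvalue $\lambda'$. These products sum to $Y$, and $i\in\Gamma$ exactly when $\lambda^i=(\lambda')^i$ for every nonzero product. Since $d\in\Gamma$, each such pair has $\lambda=\pm\lambda'$. Thus $2\in\Gamma$, and (3.5) gives $d\le2$.

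iii) Here $d=1$ and $\kappa\ge1$, and $D_j=\rho^j(\Pi_P-\Pi_Q)$ for all $j\ge\kappa$. Since some such $j$ lies in $S$, all of them do. But $s+1\notin S$, so $s+1<\kappa$. □

*Proof of Theorem 1,* i) $\Rightarrow$ ii). If the common spectral radius is zero, then $N_1=N_2=0$ and $S$ contains every positive integer. Assertion ii) is clear for this set. In all other cases Lemma 4 shows that $S$ is an Arf semigroup, and Lemmas 5 and 6 give $n\ge\kappa+k\ge\nu(S)$. □

For the converse, let $\Sigma$ be an Arf semigroup. Let $\mathcal G_t$ be the graph on $\{0,1,\dots,t\}$ in which $u$ and $v$ are adjacent when $|u-v|\in\Sigma$. The following lemma is a combinatorial counterpart of the strict closedness of Arf rings (cf. Lipman [6]), and we claim no novelty for it.

**Lemma 7.** *If $t\ge1$, and $0$ is connected to $t$ in $\mathcal G_t$, then $t\in\Sigma$.*

*Proof.* Take a shortest path from $0$ to $t$, with step lengths $a_1,\dots,a_l$, and suppose that $l>1$. The steps alternate in direction, since two consecutive steps in one direction could be merged. The first and last steps go upward, so $l\ge3$.

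As the path stays in $[0,t]$, we have $a_2\le a_1$ and $a_{l-1}\le a_l$. A smallest $a_i$ among $a_2,\dots,a_{l-1}$ therefore satisfies $a_i\le\min(a_{i-1},a_{i+1})$. By (2.2), these three steps can be replaced by one of length $a_{i-1}+a_{i+1}-a_i$, a contradiction. □

When $s\ge0$, write the least element of $\Sigma$ above $s$ as $s+\delta+d$. Then $\delta$ is a positive multiple of $d$. Each positive integer $j\notin\Sigma$ is of one of three kinds:

$$\text{(a) } d\nmid j;\qquad\text{(b) } d\mid j,\ \ j<s;\qquad\text{(c) } d\mid j,\ \ s<j\le s+\delta.$$

Only kind (a) occurs when $s=-1$. We shall exclude kinds (a) and (b) by making the powers of two matrices differ. Kind (c) will be excluded by an inequality in a single additional row, which is why $\delta$ does not affect the order.

**Lemma 8.** *Let $\Sigma$ be an Arf semigroup other than $\{1,2,\dots\}$. Put $r:=1$ if $d\le2$ and $r:=2$ if $d\ge3$, and let $m:=\max(s,0)+r$. For all small $\mu>0$ there are real $m\times m$ matrices $Z,\tilde Z$, of spectral radius $\mu$ and bounded as $\mu\to0$, such that*

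i) *$Z^j=\tilde Z^j$ for $j\in\Sigma$;*

ii) *$Z^j\ne\tilde Z^j$ for $j\notin\Sigma$ of kind* (a) *or* (b).

*If $s\ge0$, there are also bounded row vectors $\mathbf a,\tilde{\mathbf a}$ such that $\mathbf w_j:=\mathbf aZ^{j-1}-\tilde{\mathbf a}\tilde Z^{j-1}$ satisfies, for each fixed $j$ as $\mu\to0$,*

iii) *$\|\mathbf w_j\|=O(\mu^\delta)$ for $j\in\Sigma$;*

iv) *$\liminf\mu^{1-\delta}\|\mathbf w_j\|>0$ for $j$ of kind* (c).

*Proof.* If $s=-1$, read $0$ for $s$ below and take $\delta=1$ and $E=0$. Linear maps are written on the right. Set

$$\chi(z):=\begin{cases}z-\mu,&d\le2,\\ z^2-2\mu\cos(\pi/d)\,z+\mu^2,&d\ge3,\end{cases}\qquad \theta:=\begin{cases}\mu^d,&d\le2,\\-\mu^d,&d\ge3.\end{cases}$$

Then $\chi$ divides $z^d-\theta$.

Let $U$ be the space of real polynomials divisible by $z$, taken modulo $z^{s+1}\chi(z)$. Identify $U$ with the row vectors of length $m$ through the basis $z,z^2,\dots,z^m$, and let $Z$ be multiplication by $z$. This is a companion matrix, bounded as $\mu\to0$, with characteristic polynomial $z^s\chi(z)$. The space $U$ is the direct sum of the invariant subspaces

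$$U_0:=\operatorname{span}\{z\chi,\dots,z^s\chi\},\qquad U_1:=\operatorname{span}\{z^{s+1},\dots,z^{s+r}\}.$$

On $U_0$ the map $Z$ is nilpotent, and on $U_1$ we have $Z^d=\theta I$.

For $i\ge1$, reduction modulo $z^{s+1}\chi$ gives

$$z^{s+id}=\begin{cases}\theta^i\mu^{-1}z^{s+1},&r=1,\\ \theta^i\mu^{-2}\big(2\mu\cos(\pi/d)\,z^{s+1}-z^{s+2}\big),&r=2.\end{cases} \tag{3.6}$$

Thus $\|z^j\|$ has exact order $\mu^{j-s-r}$ when $j>s$ and $d\mid j$.

Let $\mathcal A$ be the space of linear maps of $U$ that commute with $Z^j$ for every $j\in\Sigma$. We first construct a particular $E\in\mathcal A$.

Let $C$ be the component of $0$ in $\mathcal G_s$. It contains all elements of $\Sigma$ up to $s$. By Lemma 7,

$$u\in C,\ \ j\in\Sigma,\ \ u+j>s\quad\Longrightarrow\quad u+j\in\Sigma,\ \text{ so } u+j\ge s+\delta+d. \tag{3.7}$$

Taking $j=s$ shows that each nonzero $u\in C$ satisfies $u\ge\delta+d$. We may therefore define $E$ on the basis by

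$$z^uE:=\begin{cases}z^u-\theta^{\delta/d}z^{u-\delta},&u\in C,\\0,&u\notin C.\end{cases} \tag{3.8}$$

Since $E$ vanishes on $U_1$, formula (3.8) holds for every $u\ge1$.

To see that $E\in\mathcal A$, let $j\in\Sigma$ and compare $z^uEZ^j$ with $z^{u+j}E$. If $u\notin C$, then $u+j\notin C$, and both vanish. If $u\in C$ and $u+j\le s$, then $u+j\in C$, and they agree. If $u\in C$ and $u+j>s$, the second vanishes and the first equals

$$z^{u+j-\delta}\big(z^\delta-\theta^{\delta/d}\big).$$

This vanishes too, because $u+j-\delta\ge s+1$ by (3.7), and $\chi$ divides the second factor.

Next we show that $\mathcal A$ distinguishes the exponents of kinds (a) and (b) from those in $\Sigma$. Let $j\notin\Sigma$ be of kind (b), and let $\varphi$ be the indicator function of the component of $0$ in $\mathcal G_j$. By Lemma 7, $\varphi(j)=0$. Put $\mathbf n_u:=z^u\chi$, so that $\mathbf n_uZ=\mathbf n_{u+1}$ and $\mathbf n_u=0$ for $u>s$. Define $K$ to be zero on $U_1$, with

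$$\mathbf n_{1+u}K:=\varphi(u)\,\mathbf n_{s-j+u}\qquad(u\ge0).$$

The right side is zero for $u>j$, so this is consistent. We have

$$\mathbf n_{1+u}(Z^iK-KZ^i)=\big(\varphi(u+i)-\varphi(u)\big)\,\mathbf n_{s-j+u+i}.$$

For $i\in\Sigma$, the first factor vanishes if $u+i\le j$, and the second vanishes otherwise. For $i=j$ and $u=0$, the right side is $-\mathbf n_s\ne0$. So $K$ lies in $\mathcal A$ and does not commute with $Z^j$.

Every member of $\mathcal A$ preserves $U_1$, which is the range of all high powers of $Z$. Conversely, every linear map of $U_1$, extended by zero on $U_0$, lies in $\mathcal A$. If $d\ge3$, none of $Z,\dots,Z^{d-1}$ is scalar on $U_1$. Hence each of them fails to commute on $U_1$ with some member of $\mathcal A$.

A finite union of proper subspaces of $\mathcal A$ has empty interior. We can thus choose $G\in\mathcal A$ with

$$\|G-(I+E)\|\le\mu^\delta$$

that commutes with no $Z^j$ for $j\notin\Sigma$ of kind (b) and, if $d\ge3$, with none of $Z,\dots,Z^{d-1}$ on $U_1$. As $\mu\to0$, the matrix $G$ tends to a diagonal matrix with diagonal entries in $\{1,2\}$. Hence $G$ is invertible for small $\mu$, and $G$ and $G^{-1}$ stay bounded.

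Put $\sigma:=-1$ if $d=2$ and $\sigma:=1$ otherwise, and define

$$\tilde Z:=\sigma G^{-1}ZG,\qquad \mathbf a:=z,\qquad\tilde{\mathbf a}:=\tfrac{\sigma}{2}\,zG.$$

Assertion i) holds, as does ii) for kind (b). For kind (a) and $d=2$, the traces of $Z^j$ and $\tilde Z^j$ are $\mu^j$ and $-\mu^j$. For kind (a) and $d\ge3$, the restriction of $Z^j$ to $U_1$ is a nonzero multiple of that of one of $Z,\dots,Z^{d-1}$, so it does not commute with $G$. This proves ii).

Finally, for fixed $j$ divisible by $d$,

$$\mathbf w_j=z^j-\tfrac12z^jG=\tfrac12(z^j-z^jE)+O(\mu^\delta).$$

If $j\in\Sigma$ and $j\le s$, this is $O(\mu^\delta)$ by (3.8). If $j>s$, then $z^jE=0$, and the main term has exact order $\mu^{j-s-r}$ by (3.6). This exponent is at least $\delta+d-r\ge\delta$ for $j\in\Sigma$, and at most $\delta-1$ for $j$ of kind (c). This proves iii) and iv). □

*Proof of Theorem 1,* ii) $\Rightarrow$ i). If $\Sigma=\{1,2,\dots\}$, take two identical regular splittings. Otherwise it is enough to find matrices $P,Q$ with

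$$AP\ge0,\quad AQ\ge0,\quad\rho(P)=\rho(Q)=1,\quad\{j\ge1:(P^j-Q^j)B\ge0\}=\Sigma. \tag{3.9}$$

Indeed, put $N_2:=\tau AP$, $N_1:=\tau AQ$ and $M_i:=A+N_i$. Since $A^{-1}>0$, we have $M_i^{-1}>0$ for small $\tau>0$, and these splittings satisfy i). We keep the notation $D_j=P^j-Q^j$.

Suppose first that $s\ge0$. Let $\mathbf 1$ be the column of ones, and let $\mathbf x:=B\mathbf 1>0$. Choose a row vector $\mathbf p$ with first entry zero, all other entries positive, and $\mathbf{px}=1$. Put

$$\mathbf q:=(1/x_1,0,\dots,0),\qquad H:=\{\text{row vectors }\mathbf v:\ v_1=0,\ \mathbf{vx}=0\}.$$

The space of row vectors is $\mathbb R\mathbf q\oplus\mathbb R\mathbf p\oplus H$, and $\dim H=n-2\ge m$ by (2.4). Fix an embedding of $\mathbb R^m$ in $H$ and a complement to it, both independent of $\mu$. Extend $Z$ and $\tilde Z$ of Lemma 8 by zero on the complement.

With $\gamma:=\mu^{\delta-1/2}$ and $0<\varepsilon<1$, define $P$ and $Q$ by

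$$\begin{aligned}\mathbf qP&=(1+\gamma)\mathbf p+\varepsilon\mathbf a,&\quad\mathbf pP&=\mathbf p,&\quad\mathbf vP&=\varepsilon\mathbf vZ,\\ \mathbf qQ&=\mathbf p+\varepsilon\tilde{\mathbf a},&\mathbf pQ&=\mathbf p,&\mathbf vQ&=\varepsilon\mathbf v\tilde Z\qquad(\mathbf v\in H).\end{aligned} \tag{3.10}$$

Each matrix has the eigenvalue $1$, and its other eigenvalues have modulus at most $\varepsilon\mu$. So $\rho(P)=\rho(Q)=1$.

Both matrices have zero first column and equal $\mathbf{xp}+O(\varepsilon+\gamma)$. Hence $AP$ and $AQ$ have zero first column and equal $\mathbf 1\mathbf p+O(\varepsilon+\gamma)$. The other columns of $\mathbf 1\mathbf p$ are positive. We can therefore fix $\varepsilon$ so that $AP\ge0$ and $AQ\ge0$ for all small $\mu$.

From (3.10),

$$\mathbf qD_j=\gamma\mathbf p+\varepsilon^j\mathbf w_j,\qquad\mathbf pD_j=0,\qquad\mathbf vD_j=\varepsilon^j\mathbf v(Z^j-\tilde Z^j)\quad(\mathbf v\in H). \tag{3.11}$$

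In particular, the first row of $D_jB$ is a positive multiple of

$$\mathbf pB+\varepsilon^j\gamma^{-1}\mathbf w_jB,\qquad\text{where }\mathbf pB>0. \tag{3.12}$$

Let $j\in\Sigma$. Rows $2,\dots,n$ of $D_j$ vanish by (3.11) and Lemma 8 i). By Lemma 8 iii), the vector (3.12) is positive for small $\mu$. Since $\Sigma$ is finitely generated, all sufficiently small $\mu$ serve for all its generators at once. Closure under addition (Theorem B) then gives $D_jB\ge0$ throughout $\Sigma$.

Let $j\notin\Sigma$ be of kind (a) or (b). If $D_jB\ge0$, then $\mathbf pD_jB=0$ forces rows $2,\dots,n$ of $D_jB$, and hence of $D_j$, to vanish. By (3.11) this gives $Z^j=\tilde Z^j$, contrary to Lemma 8 ii).

Let $j$ be one of the finitely many integers of kind (c). The entries of $\mathbf w_jB$ sum to $\mathbf w_j\mathbf x=0$, while $\gamma^{-1}\|\mathbf w_jB\|\to\infty$ by Lemma 8 iv). So (3.12) has a negative entry for small $\mu$. This establishes (3.9) for $s\ge0$.

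If $s=-1$, choose instead $\mathbf p>0$ with $\mathbf{px}=1$, and put $H:=\{\mathbf v:\mathbf{vx}=0\}$. Then $\dim H=n-1\ge m$. Use (3.10) without the equations for $\mathbf q$. For small $\varepsilon$, both $AP$ and $AQ$ are positive. If $d\mid j$, then $D_j=0$. If $d\nmid j$, then $D_jB\ne0$ and $\mathbf pD_jB=0$, so $D_jB$ has a negative entry. Thus (3.9) holds again. □

*Proof of Corollary 2.* If (1.2) fails, then Theorem B gives (2.1). In either case $S\ne\{1,2,\dots\}$, so the common spectral radius is positive. Condition i) now contradicts Lemma 4.

Under ii), the progression $j,j+d,j+2d,\dots$ starts in $S$ but does not stay there, so $s\ge j$. Theorem 1 and Lemma 6 give $n-2>j$ and $\kappa>j$, again a contradiction. □

*Proof of Proposition 3.* i) We adapt the weighted shift of [2, Theorem 6.2]. Choose $t\ge1$ so that $\Sigma$ contains all integers above $t$, and let $\varphi$ be the indicator function of $\Sigma\cup\{0\}$. Let $V$ and $W$ be the matrices, indexed by $0,\dots,t$, whose only nonzero entries are

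$$V_{u,u+1}=1,\qquad W_{u,u+1}=2^{\varphi(u+1)-\varphi(u)}.$$

The $(u,u+j)$ entry of $W^j$ is $2^{\varphi(u+j)-\varphi(u)}$. Hence $W^j\ge V^j$ for $j\in\Sigma$, while for $j\notin\Sigma$ this inequality fails at the entry $(0,j)$.

Add a small positive number to every entry of $W$. The inequalities for $j\in\Sigma$ become strict, and the finitely many failures persist. For $B>0$ close enough to $I$, the matrix $(BW)^jB-(BV)^jB$ is then positive for each $j$ in a finite generating set of $\Sigma$, and has a negative entry for each $j\notin\Sigma$.

Take $A:=B^{-1}$, $N_2:=\tau W$ and $N_1:=\tau V$. For all small $\tau>0$ these give regular splittings, and Theorem B yields $S=\Sigma$ and (1.2).

ii) Let $d:=\gcd\Sigma$, and choose $t$ so that $\Sigma$ contains all multiples of $d$ above $t$. Then $\Sigma$ is the intersection of $\{d,2d,\dots\}$ with the semigroup $\Sigma\cup\{t+1,t+2,\dots\}$.

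The proof of Theorem 1 realizes the first set with equal positive spectral radii (for $d=1$, take $N_1=N_2\ne0$). Part i) realizes the second with arbitrarily small spectral radii. The direct sum of the two examples has $A^{-1}\ge0$, equal spectral radii, and $S=\Sigma$. □
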